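\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathbb{M}}
\newcommand{\X}{\mathbb{X}}

\title{Constrained Tropical Optimization in Arbitrary Semimodules: Complete Solution, Its Exact Range of Validity, and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The paper deals with the minimization of $\bm{x}^{-}\bm{A}\bm{x}$ under linear inequality constraints in a tropical semimodule of functions, which need not be free, finitely generated or locally compact. For column vectors of order $n$, a complete solution is known in terms of products of at most $n$ of the given matrices. We prove that a solution of this form is valid in a semimodule if and only if its tropical rank is at most $n$. The key result is that the spectral radius of a tropical sum of operators is then attained on a product of at most $n$ summands. We also characterize the semimodules in which this holds up to a constant factor. The Berger--Wang theorem and the Bochi inequality, for finite sets of real matrices and of isometries of hyperbolic spaces, become special cases of one tropical theorem. As applications, we show that braids on $N$ strands are simultaneously conjugate to positive braids if and only if every product of at most $N(N-1)/2$ of them is conjugate to a positive braid, and that the joint stable length of any finite subset of a hyperbolic group is attained on a product of uniformly bounded length.
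\end{abstract}

\section{Introduction}

Many problems of tropical optimization can be solved completely in a closed form. A basic example is the minimization of $\bm{x}^{-}\bm{A}\bm{x}$, where the minimum is the spectral radius of the matrix $\bm{A}$ \cite{CG}. In \cite{K1}, Krivulin solved this problem under the constraints $\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}$ and $\bm{C}\bm{x}\leq\bm{h}$. Further objective functions and constraints are treated in \cite{K2,K3}.

The solution in \cite{K1} is finite in two respects. For vectors of order $n$, the minimum is determined by the products of at most $n$ factors $\bm{A}$ and $\bm{B}$, and all minimizers are generated by a Kleene star with $n$ terms. Both facts come from removing cycles from walks in a graph with $n$ nodes. The same is true of the finiteness property of the joint spectral radius of tropical matrices \cite{Gaubert,GMW}.

This reasoning needs a free semimodule, whereas most tropical semimodules are not free. A semimodule of dimension two can require infinitely many generators and coordinates, and then its operators have no finite graph and no evident trace. Spectral theory with infinitely many coordinates usually relies on compactness or tightness assumptions \cite{KM,AGW}, and does not give finite formulas.

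Similar questions arise outside tropical mathematics. The choice of a norm that minimizes the operator norms of several real matrices leads to their joint spectral radius. It is the supremum of the normalized spectral radii of products by the Berger--Wang theorem \cite{BW}, and products of bounded length give it up to a constant factor by the Bochi inequality \cite{Bochi,Breuillard}. The supremum need not be attained \cite{BM}. Analogs are known for isometries of hyperbolic and symmetric spaces \cite{OR,BF}, and for order-preserving homogeneous maps on cones \cite{LP}. The proofs use tools specific to each setting, such as invariant theory or hyperbolic geometry.

In this paper, we find the exact condition for such finite solutions to exist. We say that a semimodule has dimension at most $n$ if, among any $n+1$ vectors, one is dominated by the sum of the others. The least such $n$ is the tropical rank. We prove that each of the following is equivalent to this condition:
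\begin{enumerate}
\item the Kleene star of every operator with spectral radius at most one stabilizes after $n$ terms;
\item the spectral radius of every sum of operators is attained on a product of at most $n$ summands;
\item the optimal value of every feasible constrained problem is given by products of at most $n$ factors.
\end{enumerate}
We give all minimizers of the constrained problem when this value is nonzero. Moreover, the second property holds up to a constant factor if and only if the domination does. No topological assumptions are made.

The results of \cite{BW,Bochi,OR} for finite families follow from a few lines of verification. Two further applications are, to our knowledge, new. A Garside group generates a semimodule of finite dimension, and the solution of our problem describes when several elements can be simultaneously conjugated below prescribed bounds. This extends a theorem of Lee and Lee \cite{LL} from one element to tuples. The word metric of a hyperbolic group also generates a semimodule of finite dimension. This gives a uniform finiteness property, and extends the rationality of stable lengths \cite{Gromov,Delzant} from one element to arbitrary finite subsets, which need not be symmetric.

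Two ideas are borrowed. The reduction of the problem to inequalities with a parameter is that of \cite{K1}. The use of a lexicographically least word comes from the independence theorem in the theory of associative algebras \cite{Ufnarovskij,BBL}; here it is made to work without linear dependence or subtraction.

The paper proceeds as follows. Section~\ref{S-P} introduces semimodules and their dimension. Section~\ref{S-LI} solves linear inequalities and evaluates the spectral radius of a sum. Section~\ref{S-OP} solves the optimization problem and proves that the dimension condition is necessary. Section~\ref{S-A} contains the applications and a numerical example.

\section{Preliminary definitions and results}\label{S-P}

\subsection{Semifield and semimodules}

We work over the idempotent semifield $\X=\mathbb{R}_{\max,\times}$ of nonnegative reals, with $\oplus=\max$. Products and powers of scalars thus have their ordinary meaning. The logarithm translates all results to $\mathbb{R}_{\max,+}$.

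By a \emph{semimodule} we mean a set $\M$ of functions $Z\to\X$ on an arbitrary set $Z$, which is closed under pointwise $\oplus$ and multiplication by scalars. Its elements are called vectors, and are compared pointwise.

A nonzero vector $\bm{x}$ is \emph{regular} if every $\bm{y}\in\M$ satisfies $\bm{y}\leq c\bm{x}$ for some scalar $c$. We always assume that regular vectors exist. The least such $c$ is
$$
\bm{x}^{-}\bm{y}=\sup\{\bm{y}(z)/\bm{x}(z):\ \bm{x}(z)>0\}.
$$
For $\M=\X^{n}$, these are the usual notions of a regular vector and of its conjugate transpose.

\subsection{Operators and spectral radius}

A map is \emph{linear} if it preserves $\oplus$ and multiplication by scalars. Linear maps are isotone. An \emph{operator} is a linear map of $\M$ to itself. For regular $\bm{x}$, the map $\bm{x}^{-}:\M\to\X$ is linear, and
\begin{equation}\label{I-sub}
\bm{x}^{-}\bm{A}\bm{B}\bm{x}\leq(\bm{x}^{-}\bm{A}\bm{x})(\bm{x}^{-}\bm{B}\bm{x}).
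\end{equation}
Hence the \emph{spectral radius}
\begin{equation}\label{E-lambda}
\lambda(\bm{A})=\lim_{k\to\infty}(\bm{x}^{-}\bm{A}^{k}\bm{x})^{1/k}=\inf_{k\geq1}(\bm{x}^{-}\bm{A}^{k}\bm{x})^{1/k}
\end{equation}
exists. It does not depend on $\bm{x}$, since any two regular vectors are bounded by multiples of each other.

If $t>\lambda(\bm{A})$ and $\bm{y}$ is regular, then $\bm{A}^{k}\bm{y}\leq t^{k}\bm{y}$ for some $k\geq1$. The regular vector $\bm{x}=\bigoplus_{i=0}^{k-1}t^{-i}\bm{A}^{i}\bm{y}$ satisfies $\bm{A}\bm{x}\leq t\bm{x}$. Therefore,
\begin{equation}\label{E-ext}
\inf_{\bm{x}\ \text{regular}}\bm{x}^{-}\bm{A}\bm{x}=\lambda(\bm{A}).
\end{equation}

Given operators $\bm{A}_{1},\ldots,\bm{A}_{m}$ and a word $w=i_{1}\ldots i_{k}$ of length $|w|=k$, we write $\bm{A}_{w}=\bm{A}_{i_{1}}\cdots\bm{A}_{i_{k}}$. The empty word gives the identity $\bm{I}$. Since
$$
(\bm{A}_{1}\oplus\cdots\oplus\bm{A}_{m})^{k}=\bigoplus_{|w|=k}\bm{A}_{w},
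$$
the spectral radius of the sum is the joint spectral radius of the family.

\subsection{Dimension}

Let $n\geq1$ and $\kappa\geq1$. We say that $\M$ has \emph{dimension at most $n$ with distortion $\kappa$} if, for any $\bm{v}_{0},\ldots,\bm{v}_{n}\in\M$, there is an index $i$ such that
\begin{equation}\label{I-dim}
\bm{v}_{i}\leq\kappa\bigoplus_{j\neq i}\bm{v}_{j}.
\end{equation}
When $\kappa=1$, we say that $\M$ has \emph{dimension at most $n$}. In lattice theory, the least such $n$ is called the breadth.

It suffices to check the condition on multiples of generators.

\begin{lemma}\label{L-gen}
Suppose that $\M$ consists of the finite linear combinations of a set $V$, and that condition \eqref{I-dim} fails. Then there are $\bm{v}_{0},\ldots,\bm{v}_{n}\in V$, scalars $c_{0},\ldots,c_{n}>0$ and points $z_{0},\ldots,z_{n}\in Z$ such that
\begin{equation}\label{I-ind}
c_{i}\bm{v}_{i}(z_{i})>\kappa c_{j}\bm{v}_{j}(z_{i}),\qquad j\neq i.
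\end{equation}
\end{lemma}
\begin{proof}
There are vectors $\bm{y}_{i}$ and points $z_{i}$ with $\bm{y}_{i}(z_{i})>\kappa\bm{y}_{j}(z_{i})$ for $j\neq i$. In a linear combination that represents $\bm{y}_{i}$, take a term $c_{i}\bm{v}_{i}\leq\bm{y}_{i}$ that agrees with $\bm{y}_{i}$ at $z_{i}$.
\end{proof}

For $\kappa=1$, inequalities \eqref{I-ind} say that the matrix $(\bm{v}_{j}(z_{i}))$ is strongly regular, that is, tropically nonsingular \cite{Butkovic}. Thus the dimension of $\M$ is the tropical rank \cite{DSS} of the possibly infinite matrix of its generators.

As an example, take the vectors in $\X^{N}$ whose largest entry occurs at least $N-1$ times, where $N\geq3$. They form a semimodule of dimension two. The cyclic permutation matrix acts on it with spectral radius one, although its powers $1,\ldots,N-1$ have zero trace. For this reason, spectral radii take the place of traces below.

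\section{Linear inequalities}\label{S-LI}

In this section, $\M$ has dimension at most $n$ with distortion $\kappa$. We put
$$
\bm{A}^{\ast}=\bm{I}\oplus\bm{A}\oplus\cdots\oplus\bm{A}^{n-1},
\qquad
\gamma=12n^{2}\ln\kappa.
$$

\subsection{Preliminary results}

For matrices and $\kappa=1$, the next statement is the inequality of Carr\'e \cite{Carre}.

\begin{lemma}\label{L-Carre}
If $\lambda(\bm{A})\leq1$, then $\bm{A}^{k}\leq(k+1)^{\gamma}\bm{A}^{\ast}$ for all $k\geq0$. In particular, $\bm{A}^{k}\leq\bm{A}^{\ast}$ when $\kappa=1$.
\end{lemma}
\begin{proof}
Fix $\bm{v}\in\M$ and $z\in Z$, and put $a_{k}=(\bm{A}^{k}\bm{v})(z)$. We may assume that some $a_{k}$ is nonzero. Take $\beta>\gamma$ and $\varepsilon>0$, and define
$$
\varphi(k)=(k+1)^{\beta}e^{\varepsilon k}.
$$
For regular $\bm{x}$, we have $a_{k}\leq(\bm{x}^{-}\bm{v})(\bm{x}^{-}\bm{A}^{k}\bm{x})\bm{x}(z)$. Hence $a_{k}/\varphi(k)\to0$, and this ratio attains a positive maximum at some $k=m$. We claim that $m<n$.

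Suppose that $m\geq n$. Put $s=\lfloor m/n\rfloor$ and $q=\exp(\varepsilon+\beta/(m+1))$. Note that $m+1\leq n(s+1)\leq2ns$. Take an integer $l\geq-m$ with $|l|\geq s$, and let $y=l/(m+1)$, so that $y>-1$ and $|y|\geq1/(2n)$.

The function $y-\ln(1+y)$ grows as $y$ moves away from zero, and is at least $y^{2}/3$ for $|y|\leq1/2$. Therefore,
\begin{equation}\label{I-conc}
\frac{q^{-l}a_{m+l}}{a_{m}}
\leq\frac{q^{-l}\varphi(m+l)}{\varphi(m)}
=e^{-\beta(y-\ln(1+y))}
\leq e^{-\beta/(12n^{2})}
<\kappa^{-1}.
\end{equation}

Consider the vectors $\bm{v}_{j}=q^{-js}\bm{A}^{js}\bm{v}$ for $j=0,\ldots,n$, and choose $i$ as in \eqref{I-dim}. We apply $q^{is}\bm{A}^{m-is}$ to both sides of \eqref{I-dim} and evaluate at $z$ to get
$$
a_{m}\leq\kappa\bigoplus_{j\neq i}q^{-(j-i)s}a_{m+(j-i)s},
$$
which contradicts \eqref{I-conc}.

Thus $m<n$, and $a_{k}\leq\varphi(k)a_{m}\leq\varphi(k)(\bm{A}^{\ast}\bm{v})(z)$ for every $k$. It remains to let $\varepsilon\to0$ and $\beta\to\gamma$.
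\end{proof}

\begin{corollary}\label{C-Karp}
For any operator $\bm{A}$ and regular vector $\bm{x}$,
\begin{equation}\label{I-power}
\bm{x}^{-}\bm{A}^{n}\bm{x}\leq(n+1)^{\gamma}\lambda(\bm{A})(\bm{x}^{-}\bm{A}\bm{x})^{n-1}.
\end{equation}
If $\kappa=1$, then
\begin{equation}\label{E-Karp}
\lambda(\bm{A})=\sup_{z}\ \min_{0\leq k<n}\left(\frac{(\bm{A}^{n}\bm{x})(z)}{(\bm{A}^{k}\bm{x})(z)}\right)^{1/(n-k)}.
\end{equation}
Here $z$ runs over the points with $(\bm{A}^{n}\bm{x})(z)>0$, terms with zero denominator are omitted, and the empty supremum is zero.
\end{corollary}
\begin{proof}
If $t>0$ and $t\geq\lambda(\bm{A})$, then Lemma~\ref{L-Carre} for $t^{-1}\bm{A}$ gives
\begin{equation}\label{I-CH}
\bm{A}^{n}\bm{x}\leq(n+1)^{\gamma}\bigoplus_{k=0}^{n-1}t^{n-k}\bm{A}^{k}\bm{x}.
\end{equation}
To obtain \eqref{I-power}, we apply $\bm{x}^{-}$, let $t\to\lambda(\bm{A})$, and use \eqref{I-sub} together with $\lambda(\bm{A})\leq\bm{x}^{-}\bm{A}\bm{x}$.

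Let $\kappa=1$. If \eqref{I-CH} holds for some $t>0$, then $\bm{y}=(t^{-1}\bm{A})^{\ast}\bm{x}$ satisfies $\bm{A}\bm{y}\leq t\bm{y}$, and so $t\geq\lambda(\bm{A})$. Thus \eqref{I-CH} is equivalent to $t\geq\lambda(\bm{A})$. Solving it for $t$ at each point $z$ gives \eqref{E-Karp}.
\end{proof}

For $\M=\X^{n}$, equality \eqref{E-Karp} is the formula of Karp \cite{Karp}. Inequalities of the form \eqref{I-power} for complex matrices are due to Bochi \cite{Bochi}.

\subsection{A system of inequalities}

Let $\bm{S}$ be an operator and $\bm{g}\in\M$. Let $\bm{C}$ be a linear map from $\M$ to any semimodule with a regular vector $\bm{h}$. Consider the system
\begin{equation}\label{I-sys}
\bm{S}\bm{x}\oplus\bm{g}\leq\bm{x},\qquad\bm{C}\bm{x}\leq\bm{h}.
\end{equation}

\begin{lemma}\label{L-sys}
Let $\kappa=1$, and put $\omega=\lambda(\bm{S})\oplus\bm{h}^{-}\bm{C}\bm{S}^{\ast}\bm{g}$.
\begin{enumerate}
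\item If $\omega\leq1$, then \eqref{I-sys} has regular solutions. They are exactly the vectors $\bm{x}=\bm{S}^{\ast}\bm{u}$, where $\bm{u}$ is regular, $\bm{u}\geq\bm{g}$ and $\bm{h}^{-}\bm{C}\bm{S}^{\ast}\bm{u}\leq1$.
\item If $\omega>1$, then \eqref{I-sys} has no regular solution.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bm{x}$ be a regular solution. Then $\lambda(\bm{S})\leq1$ and $\bm{x}=\bm{S}^{\ast}\bm{x}\geq\bm{S}^{\ast}\bm{g}$. Hence $\omega\leq1$, and $\bm{x}$ has the stated form with $\bm{u}=\bm{x}$.

Conversely, let $\omega\leq1$. Lemma~\ref{L-Carre} gives $\bm{S}\bm{S}^{\ast}\leq\bm{S}^{\ast}$, and so every vector of the stated form is a regular solution. To get one, take $\bm{u}=\bm{g}\oplus c\bm{y}$ with $\bm{y}$ regular and $c>0$ small enough.
\end{proof}

\subsection{Spectral radius of a sum}

To use Lemma~\ref{L-sys} when $\bm{S}$ is a sum of operators, we have to express $\lambda(\bm{S})$ through the summands. For matrices, this is done by expanding the traces of the powers of $\bm{S}$. We replace the expansion by a lemma on words, which adapts the argument behind the independence theorem \cite{Ufnarovskij,BBL}.

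Let $\mathcal{L}$ be a set of finite words. A \emph{ladder} of size $n+1$ in $\mathcal{L}$ consists of words $u_{0},\ldots,u_{n}$ and $v_{0},\ldots,v_{n}$ such that
$$
u_{i}v_{i}\in\mathcal{L}\quad\text{for all }i,
\qquad
u_{i}v_{j}\notin\mathcal{L}\quad\text{for }j<i.
$$

\begin{lemma}\label{L-ladder}
Let $\mathcal{L}$ be an infinite set of words in a finite alphabet such that $uv\in\mathcal{L}$ implies $u,v\in\mathcal{L}$. If $\mathcal{L}$ has no ladder of size $n+1$, then it contains all powers of a word $w$ with $1\leq|w|\leq n$.
\end{lemma}
\begin{proof}
Call an infinite word admissible if all its prefixes lie in $\mathcal{L}$. Admissible words exist by K\"onig's lemma. We order the alphabet and choose, at each step, the least letter that still allows an admissible continuation. This gives the lexicographically least admissible word $\xi$.

For $i=0,\ldots,n$, write $\xi=u_{i}\xi_{i}$ with $|u_{i}|=i$. If $\xi_{j}<\xi_{i}$, then $u_{i}\xi_{j}<\xi$, and hence all sufficiently long prefixes of $u_{i}\xi_{j}$ lie outside $\mathcal{L}$.

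Suppose that the tails $\xi_{0},\ldots,\xi_{n}$ are distinct. We renumber the pairs $(u_{i},\xi_{i})$ in increasing order of the tails and take a long prefix $v_{i}$ of each $\xi_{i}$. The result is a ladder of size $n+1$, which is excluded.

Therefore, $\xi_{i}=\xi_{j}$ for some $i<j\leq n$. Then $\xi_{i}=www\ldots$ with $|w|=j-i$, and all powers of $w$ lie in $\mathcal{L}$.
\end{proof}

\begin{theorem}\label{T-sum}
For every $n$, there is a constant $c(n)$ with the following property. Let $\bm{A}_{1},\ldots,\bm{A}_{m}$ be operators on a semimodule of dimension at most $n$ with distortion $\kappa$, and let
$$
\mu=\bigoplus_{1\leq|w|\leq n}\lambda(\bm{A}_{w})^{1/|w|}.
$$
Then
$$
\mu\leq\lambda(\bm{A}_{1}\oplus\cdots\oplus\bm{A}_{m})\leq\kappa^{c(n)}\mu.
$$
In particular, $\lambda(\bm{A}_{1}\oplus\cdots\oplus\bm{A}_{m})=\mu$ when $\kappa=1$.
\end{theorem}
\begin{proof}
Denote the sum by $\bm{S}$. The lower bound follows from $\bm{A}_{w}\leq\bm{S}^{|w|}$.

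Suppose that no constant gives the upper bound. Then, for every $p=1,2,\ldots$, there are a semimodule, a distortion $\kappa$ and a family of operators with $\lambda(\bm{S})>\kappa^{p}\mu$. All these objects depend on $p$, whereas $n$ is fixed. We scale the operators so that $\lambda(\bm{S})=1$, and choose $\sigma>\kappa^{p}$ with $\mu\leq\sigma^{-1}$. Then $\sigma>1$ and, as $p\to\infty$,
\begin{equation}\label{E-small}
\log_{\sigma}\kappa\to0,\qquad\log_{\sigma}\bigl((n+1)^{\gamma}\bigr)\to0.
\end{equation}

First, we reduce the number of operators to $n$. By \eqref{E-ext}, there is a regular $\bm{x}$ with $\bm{x}^{-}\bm{S}\bm{x}\leq\sigma^{1/p}$. By \eqref{E-lambda}, we have $\bm{x}^{-}\bm{S}^{n}\bm{x}\geq1$. Hence the family contains operators $\bm{B}_{1},\ldots,\bm{B}_{n}$, not necessarily distinct, with $\bm{x}^{-}\bm{B}_{1}\cdots\bm{B}_{n}\bm{x}\geq1$. For $\bm{T}=\bm{B}_{1}\oplus\cdots\oplus\bm{B}_{n}$, inequality \eqref{I-power} gives
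$$
1\leq\bm{x}^{-}\bm{T}^{n}\bm{x}\leq(n+1)^{\gamma}\lambda(\bm{T})\sigma^{(n-1)/p}.
$$
Since $\lambda(\bm{T})\leq1$, it follows that $\log_{\sigma}\lambda(\bm{T})\to0$.

Next, we construct a set of words in the fixed alphabet $\{1,\ldots,n\}$. Put
$$
e_{p}(w)=-\log_{\sigma}(\bm{x}^{-}\bm{B}_{w}\bm{x})\in[-|w|/p,+\infty].
$$
There are countably many words. After passing to a subsequence, we may assume that $e_{p}(w)$ has a limit $e(w)\in[0,+\infty]$ for every $w$. Let $\mathcal{L}$ be the set of words with $e(w)=0$.

By \eqref{I-sub}, we have $e(uv)\geq e(u)+e(v)$, and so $uv\in\mathcal{L}$ implies $u,v\in\mathcal{L}$. Furthermore, for every $k$,
$$
\min_{|w|=k}e_{p}(w)=-\log_{\sigma}(\bm{x}^{-}\bm{T}^{k}\bm{x})\leq-k\log_{\sigma}\lambda(\bm{T})\to0.
$$
Thus $\mathcal{L}$ contains words of all lengths.

We now show that $\mathcal{L}$ has no ladder of size $n+1$. Given such a ladder, choose $\eta>0$ so that $e(u_{i}v_{j})>n\eta$ whenever $j<i$. Consider the vectors
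$$
\sigma^{-j\eta}\bm{B}_{v_{j}}\bm{x},\qquad j=0,\ldots,n.
$$
They satisfy \eqref{I-dim} with the same index $i$ for infinitely many $p$. We apply $\bm{x}^{-}\bm{B}_{u_{i}}$ to this inequality, take $-\log_{\sigma}$, and pass to the limit using \eqref{E-small}. The result is
$$
i\eta\geq\min_{j\neq i}\bigl(j\eta+e(u_{i}v_{j})\bigr).
$$
This is impossible: the terms with $j>i$ are at least $j\eta>i\eta$, and the terms with $j<i$ exceed $n\eta\geq i\eta$.

By Lemma~\ref{L-ladder}, there is a word $w$ with $1\leq|w|\leq n$ and $e(w)=e(w^{n})=0$. Inequality \eqref{I-power} for $\bm{B}_{w}$ yields
$$
\log_{\sigma}\lambda(\bm{B}_{w})\geq(n-1)e_{p}(w)-e_{p}(w^{n})-\log_{\sigma}\bigl((n+1)^{\gamma}\bigr)\to0.
$$
On the other hand, $\lambda(\bm{B}_{w})\leq\mu^{|w|}\leq\sigma^{-1}$, and so the left-hand side is at most $-1$. This contradiction proves the theorem.
\end{proof}

The proof gives no explicit value of $c(n)$, and none is needed when $\kappa=1$. Since the constant does not depend on the number of operators, the distortion disappears if products of all lengths are allowed.

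\begin{corollary}\label{C-BW}
In a semimodule of finite dimension with any distortion,
$$
\lambda(\bm{A}_{1}\oplus\cdots\oplus\bm{A}_{m})=\sup_{|w|\geq1}\lambda(\bm{A}_{w})^{1/|w|}.
$$
\end{corollary}
\begin{proof}
Denote the left-hand side by $\lambda$ and the supremum by $\nu\leq\lambda$. Theorem~\ref{T-sum} for the family of all products of length $k$ gives $\lambda^{k}\leq\kappa^{c(n)}\nu^{k}$. Let $k\to\infty$.
\end{proof}

\section{An optimization problem}\label{S-OP}

\subsection{Problem formulation}

Let $\bm{A}$ and $\bm{B}$ be operators on a semimodule $\M$, and let $\bm{g}$, $\bm{C}$ and $\bm{h}$ be as in \eqref{I-sys}. We look for all regular vectors $\bm{x}\in\M$ that
\begin{equation}\label{P-main}
\begin{aligned}
&\text{minimize}&&\bm{x}^{-}\bm{A}\bm{x},\\
&\text{subject to}&&\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x},\\
&&&\bm{C}\bm{x}\leq\bm{h}.
\end{aligned}
\end{equation}
If $\M$ has dimension at most $n$, then, by Lemma~\ref{L-sys}, the problem is feasible if and only if $\lambda(\bm{B})\oplus\bm{h}^{-}\bm{C}\bm{B}^{\ast}\bm{g}\leq1$.

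Let $\mathcal{W}_{n}$ be the set of formal products of at most $n$ factors $\bm{A}$ and $\bm{B}$ in which $\bm{A}$ occurs. We denote the number of factors $\bm{A}$ in a product $\bm{W}$ by $k(\bm{W})$.

\subsection{The main result}

\begin{theorem}\label{T-main}
Let $\M$ have dimension at most $n$, and suppose that $\lambda(\bm{B})\oplus\bm{h}^{-}\bm{C}\bm{B}^{\ast}\bm{g}\leq1$. Put
\begin{equation}\label{E-theta}
\theta=\bigoplus_{\bm{W}\in\mathcal{W}_{n}}\lambda(\bm{W})^{1/k(\bm{W})}
\oplus\bigoplus_{\bm{W}\in\mathcal{W}_{n-1}}(\bm{h}^{-}\bm{C}\bm{W}\bm{g})^{1/k(\bm{W})}.
\end{equation}
Then the infimum in \eqref{P-main} is $\theta$. If $\theta>0$, in particular if $\lambda(\bm{A})>0$, then it is attained, and the minimizers are exactly the vectors
$$
\bm{x}=(\theta^{-1}\bm{A}\oplus\bm{B})^{\ast}\bm{u},
$$
where $\bm{u}$ is regular, $\bm{u}\geq\bm{g}$ and $\bm{h}^{-}\bm{C}(\theta^{-1}\bm{A}\oplus\bm{B})^{\ast}\bm{u}\leq1$.
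\end{theorem}
\begin{proof}
Let $t>0$. For regular $\bm{x}$, the inequality $\bm{x}^{-}\bm{A}\bm{x}\leq t$ means that $t^{-1}\bm{A}\bm{x}\leq\bm{x}$. Hence the feasible vectors with objective value at most $t$ are the regular solutions of \eqref{I-sys} with $\bm{S}=t^{-1}\bm{A}\oplus\bm{B}$. By Lemma~\ref{L-sys}, they exist if and only if
$$
\lambda(t^{-1}\bm{A}\oplus\bm{B})\leq1,\qquad\bm{h}^{-}\bm{C}(t^{-1}\bm{A}\oplus\bm{B})^{\ast}\bm{g}\leq1.
$$

By Theorem~\ref{T-sum}, the first condition says that $\lambda(\bm{W})\leq t^{k(\bm{W})}$ for all nonempty products $\bm{W}$ of at most $n$ factors. Expansion of the star shows that the second says that $\bm{h}^{-}\bm{C}\bm{W}\bm{g}\leq t^{k(\bm{W})}$ for all products of at most $n-1$ factors.

The inequalities with $k(\bm{W})=0$ hold by assumption. The others are together equivalent to $t\geq\theta$, and so the infimum is $\theta$. If $\theta>0$, we apply Lemma~\ref{L-sys} with $t=\theta$ to obtain all minimizers.
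\end{proof}

\subsection{Necessity of the dimension condition}

We now show that these results cannot be extended to any other semimodule, and that the dimension is the least possible length of products in each semimodule.

\begin{theorem}\label{T-conv}
For a semimodule $\M$ and an integer $n\geq1$, the following statements are equivalent:
\begin{enumerate}
\item $\M$ has dimension at most $n$.
\item $\bm{B}^{n}\leq\bm{I}\oplus\bm{B}\oplus\cdots\oplus\bm{B}^{n-1}$ for every operator $\bm{B}$ with $\lambda(\bm{B})\leq1$.
\item $\lambda(\bm{A}\oplus\bm{B})=\mu$ for every pair of operators, with $\mu$ as in Theorem~\ref{T-sum}.
\item Formula \eqref{E-theta} gives the infimum in every feasible problem \eqref{P-main}.
\end{enumerate}
Moreover, there is a constant $K$ such that $\lambda(\bm{A}\oplus\bm{B})\leq K\mu$ for every pair of operators if and only if $\M$ has dimension at most $n$ with some distortion.
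\end{theorem}
\begin{proof}
The sufficiency of the dimension conditions has been proved above. Suppose that \eqref{I-dim} fails for some $\kappa\geq1$. Lemma~\ref{L-gen} gives vectors $\bm{v}_{0},\ldots,\bm{v}_{n}$ and linear functionals $f_{i}(\bm{y})=\bm{y}(z_{i})/\bm{v}_{i}(z_{i})$ such that
$$
f_{i}(\bm{v}_{i})=1,\qquad f_{i}(\bm{v}_{j})\leq t\quad\text{for }j\neq i,
$$
where $0<t<\kappa^{-1}$. With indices taken modulo $n+1$, define
$$
\bm{R}_{i}\bm{y}=f_{i}(\bm{y})\bm{v}_{i+1},\qquad
\bm{A}=\bm{R}_{n},\qquad
\bm{B}=\bm{R}_{0}\oplus\cdots\oplus\bm{R}_{n-1}.
$$

By adding a small regular vector to $\bm{v}_{0}\oplus\cdots\oplus\bm{v}_{n}$, we get a regular $\bm{x}$ with $f_{i}(\bm{x})=1$ for all $i$. Then $(\bm{A}\oplus\bm{B})\bm{x}\leq\bm{x}$. Hence $\lambda(\bm{B})\leq1$, and problem \eqref{P-main} with zero $\bm{g}$ and $\bm{C}$ is feasible.

We have $\bm{A}\bm{B}^{n}\bm{v}_{0}\geq\bm{v}_{0}$, and so $\lambda(\bm{A}\bm{B}^{n})\geq1$. It follows that $\lambda(\bm{A}\oplus\bm{B})=1$. By \eqref{I-sub}, it also follows that the objective is at least one on every feasible vector.

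Let $\bm{W}$ be a product of $l$ factors $\bm{A}$ and $\bm{B}$, where $1\leq l\leq n$. We expand $\bm{W}^{k}$ into products of the $\bm{R}_{i}$. Two adjacent factors $\bm{R}_{i}\bm{R}_{j}$ contribute the scalar $f_{i}(\bm{v}_{j+1})$. It equals one if $i=j+1$, in which case we call the pair matched, and is at most $t$ otherwise.

In a run of factors where all adjacent pairs are matched, $\bm{A}$ occurs exactly once in every $n+1$ consecutive places. However, any $2n$ consecutive factors of $\bm{W}^{k}$ either contain no $\bm{A}$, or contain two at distance $l\leq n$. So every $2n$ consecutive factors include a pair that is not matched. This gives
$$
\bm{x}^{-}\bm{W}^{k}\bm{x}\leq t^{\lfloor kl/(2n)\rfloor},
\qquad
\lambda(\bm{W})\leq t^{l/(2n)}.
$$
Thus $\mu<\kappa^{-1/(2n)}$ and $\theta<1$.

With $\kappa=1$, this disproves the third and fourth statements. The second fails too, because $f_{n}(\bm{B}^{n}\bm{v}_{0})\geq1$, whereas $f_{n}(\bm{B}^{k}\bm{v}_{0})\leq t$ for $k<n$. Finally, the bound on $\mu$ shows that an inequality with a constant $K\geq1$ forces \eqref{I-dim} with $\kappa=K^{2n}$.
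\end{proof}

\subsection{Special cases}

The semimodule $\X^{n}$ has dimension $n$. In this case, Theorem~\ref{T-main} gives the solution of \cite{K1} over the reals, with the minimum written through spectral radii instead of traces.

With zero $\bm{B}$ and $\bm{C}=\bm{I}$, we obtain the following result.

\begin{corollary}
Let $\M$ have dimension at most $n$, let $\lambda(\bm{A})>0$, and let $\bm{h}\geq\bm{g}$ be regular. The minimum of $\bm{x}^{-}\bm{A}\bm{x}$ subject to $\bm{g}\leq\bm{x}\leq\bm{h}$ is
$$
\lambda(\bm{A})\oplus\bigoplus_{k=1}^{n-1}(\bm{h}^{-}\bm{A}^{k}\bm{g})^{1/k}.
$$
\end{corollary}

\begin{remark}
The products in \eqref{E-theta} need not be enumerated. Put $\bm{D}=\bm{B}\oplus\bm{g}\bm{h}^{-}\bm{C}$. A regular vector $\bm{x}$ has a feasible multiple if and only if $\bm{D}\bm{x}\leq\bm{x}$. If also $\bm{A}\bm{x}\leq t\bm{x}$, then $\lambda(\bm{D}^{\ast}\bm{A})\leq t$. Conversely, let the problem be feasible, and let $t>0$ satisfy $\lambda(\bm{D}^{\ast}\bm{A})\leq t$. By Lemma~\ref{L-Carre}, both vector inequalities hold for $\bm{x}=(t^{-1}\bm{D}^{\ast}\bm{A})^{\ast}\bm{D}^{\ast}\bm{y}$ with any regular $\bm{y}$. Hence $\theta=\lambda(\bm{D}^{\ast}\bm{A})$, and \eqref{E-Karp} expresses $\theta$ through vectors obtained by $n^{2}$ applications of $\bm{A}$ and $\bm{D}$.
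\end{remark}

\section{Applications}\label{S-A}

In each application, we represent the problem in a suitable semimodule and bound its dimension.

\subsection{Simultaneous conjugation of braids}

We use the following standard properties of a Garside group $G$ \cite{DP}. It has a lattice order $\preceq$, invariant under left multiplication, and an element $\Delta\succ1$ such that right multiplication by $\Delta$ is an order automorphism. Every element lies between two powers of $\Delta$. Strictly increasing chains from $1$ to $\Delta$ have a finite maximal number of steps, which we denote by $n$. The elements $g\succeq1$ are called positive.

For the braid group on $N$ strands, $n=N(N-1)/2$, and the positive elements are the usual positive braids. For the structure given by the band generators \cite{BKL}, we have $n=N-1$.

Let $\sup(g)$ be the least integer $q$ with $g\preceq\Delta^{q}$, and put
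$$
\tau(g)=\lim_{k\to\infty}\frac{\sup(g^{k})}{k}.
$$
Conjugacy algorithms for tuples work with the conjugators $x$ that satisfy
\begin{equation}\label{I-conj}
\sup(x^{-1}a_{i}x)\leq q_{i},\qquad i=1,\ldots,m,
\end{equation}
for given $a_{i}\in G$ and integers $q_{i}$. Lower bounds are included by adding the inverses to the tuple. An iterative procedure to find such $x$ is given in \cite{KTV}. For $m=1$, a solution exists if and only if $\tau(a_{1})\leq q_{1}$ \cite{LL}.

For a word $w=i_{1}\ldots i_{k}$, put $a_{w}=a_{i_{1}}\cdots a_{i_{k}}$ and $q_{w}=q_{i_{1}}+\cdots+q_{i_{k}}$.

\begin{theorem}\label{T-Garside}
System \eqref{I-conj} has a solution if and only if $\tau(a_{w})\leq q_{w}$ for all words with $1\leq|w|\leq n$. In this case, the solutions are exactly the elements
$$
x=\bigvee_{0\leq|w|<n}a_{w}u\Delta^{-q_{w}},\qquad u\in G.
$$
\end{theorem}
\begin{proof}
Let $\M$ be spanned by the functions $\bm{e}_{g}(z)=2^{\sup(z^{-1}g)}$ on $G$. They satisfy
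$$
\bm{e}_{g\vee g'}=\bm{e}_{g}\oplus\bm{e}_{g'},\qquad\bm{e}_{g\Delta}=2\bm{e}_{g}.
$$
If $q=\sup(x^{-1}g)$, then $g\preceq x\Delta^{q}$, and so $\bm{e}_{g}\leq2^{q}\bm{e}_{x}$, with equality at $z=x$. Thus every $\bm{e}_{x}$ is regular, and $\bm{e}_{x}^{-}\bm{e}_{g}=2^{\sup(x^{-1}g)}$.

An element $a\in G$ defines an operator $(\bm{A}\bm{v})(z)=\bm{v}(a^{-1}z)$, for which
$$
\bm{A}\bm{e}_{g}=\bm{e}_{ag},\qquad
\bm{e}_{x}^{-}\bm{A}\bm{e}_{x}=2^{\sup(x^{-1}ax)},\qquad
\lambda(\bm{A})=2^{\tau(a)}.
$$

We claim that $\M$ has dimension at most $n$. Otherwise, there are vectors $c_{i}\bm{e}_{g_{i}}$ and points $z_{i}$ that satisfy \eqref{I-ind} with $\kappa=1$. After multiplying the $g_{i}$ by powers of $\Delta$ and renumbering, we may assume that $2>c_{0}\geq\cdots\geq c_{n}\geq1$.

Put $y=g_{0}\vee\cdots\vee g_{n}$, $y_{-1}=y\Delta^{-1}$ and $y_{i}=y_{i-1}\vee g_{i}$. The chain $y_{-1}\preceq\cdots\preceq y_{n}=y$ has $n+1$ steps, and is a left translate of a chain from $1$ to $\Delta$. Hence one step is an equality, and $g_{i}\preceq y_{i-1}$ for some $i$. Then
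$$
c_{i}\bm{e}_{g_{i}}\leq\bigoplus_{j=0}^{n}\frac{c_{i}}{2}\bm{e}_{g_{j}}\oplus\bigoplus_{j<i}c_{i}\bm{e}_{g_{j}}
\leq\frac{c_{i}}{2}\bm{e}_{g_{i}}\oplus\bigoplus_{j\neq i}c_{j}\bm{e}_{g_{j}},
$$
which fails at $z_{i}$. This proves the claim.

Let $\bm{A}_{i}$ be the operator of $a_{i}$, and $\bm{S}=\bigoplus_{i}2^{-q_{i}}\bm{A}_{i}$. System \eqref{I-conj} reads $\bm{S}\bm{e}_{x}\leq\bm{e}_{x}$. By Theorem~\ref{T-sum}, the condition on words is equivalent to $\lambda(\bm{S})\leq1$, and so it is necessary. If it holds, the element $x$ in the statement satisfies $\bm{e}_{x}=\bm{S}^{\ast}\bm{e}_{u}$, and is a solution by Lemma~\ref{L-Carre}. Every solution $x$ is obtained by taking $u=x$.
\end{proof}

\begin{corollary}\label{C-positive}
Elements $g_{1},\ldots,g_{m}$ of $G$ are simultaneously conjugate to positive elements if and only if every product of at most $n$ of them, with repetitions allowed, is conjugate to a positive element.
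\end{corollary}
\begin{proof}
Necessity is clear. An element $g$ is positive if and only if $\sup(g^{-1})\leq0$. If $g$ is conjugate to a positive element, then $\tau(g^{-1})\leq0$. It remains to apply the theorem with $a_{i}=g_{i}^{-1}$ and $q_{i}=0$.
\end{proof}

For braids on three strands, the bound $n=3$ is sharp. Take $\sigma_{1}$, $\sigma_{2}$ and $\sigma_{1}\sigma_{2}\sigma_{1}^{-1}=\sigma_{2}^{-1}\sigma_{1}\sigma_{2}$. Any two of them are simultaneously conjugate to $\sigma_{1}$ and $\sigma_{2}$. The three cannot be made positive together, as only two positive braids have exponent sum one.

\subsection{Growth of products in hyperbolic groups}

Let $(Z,d)$ be a metric space with a point $o$. The \emph{joint stable length} of a finite set $\Sigma=\{a_{1},\ldots,a_{m}\}$ of isometries is
$$
\ell(\Sigma)=\lim_{k\to\infty}\frac{1}{k}\max_{|w|=k}d(o,a_{w}o).
$$
For one isometry, this is the stable length $\ell(a)$.

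Let $\M(Z)$ be spanned by the functions $\bm{e}_{p}(z)=2^{d(p,z)}$. They are regular, and $\bm{e}_{p}^{-}\bm{e}_{q}=2^{d(p,q)}$. The isometry $a_{i}$ acts by $(\bm{A}_{i}\bm{v})(z)=\bm{v}(a_{i}^{-1}z)$, and
\begin{equation}\label{E-ell}
\lambda(\bm{A}_{1}\oplus\cdots\oplus\bm{A}_{m})=2^{\ell(\Sigma)}.
\end{equation}

Recall that $Z$ is $\delta$-hyperbolic if any four points satisfy
\begin{equation}\label{I-hyp}
d(p,q)+d(y,z)\leq\max\{d(p,y)+d(q,z),\ d(p,z)+d(q,y)\}+2\delta.
\end{equation}
In this case, $\M(Z)$ has dimension at most two with distortion $4^{\delta}$. Indeed, take three vectors $2^{b_{i}}\bm{e}_{p_{i}}$, numbered so that $b_{i}+b_{j}+d(p_{i},p_{j})$ is largest, over $i\neq j$, for the pair $\{1,2\}$. Then \eqref{I-hyp}, applied to $d(p_{0},z)+d(p_{1},p_{2})$, gives
$$
b_{0}+d(p_{0},z)\leq\max\{b_{1}+d(p_{1},z),\ b_{2}+d(p_{2},z)\}+2\delta.
$$
Thus Theorem~\ref{T-sum} and Corollary~\ref{C-BW} recover the Bochi inequality for $\ell(\Sigma)$ and the Berger--Wang identity of \cite{OR,BF}.

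For word metrics, the distortion can be removed at the cost of a larger dimension.

\begin{theorem}\label{T-hyp}
Let $G$ be a hyperbolic group with a word metric. There is an integer $n$ such that, for every nonempty finite subset $\Sigma=\{a_{1},\ldots,a_{m}\}$ of $G$,
$$
\ell(\Sigma)=\max_{1\leq|w|\leq n}\frac{\ell(a_{w})}{|w|},
$$
and $\ell(\Sigma)$ is a rational number with denominator at most $n$.
\end{theorem}
\begin{proof}
Let $G$ satisfy \eqref{I-hyp}, and fix an integer $r>2\delta$. The cone type of $g\in G$ is the set $\{g':d(1,gg')=d(1,g)+d(1,g')\}$. By a theorem of Cannon, a hyperbolic group has finitely many cone types \cite[III.$\Gamma$.2.18]{BH}. Let $n$ be their number multiplied by the size of a ball of radius $2r$.

We claim that $\M(G)$ has dimension at most $n$. Otherwise, Lemma~\ref{L-gen} gives points $p_{i},z_{i}$ and reals $b_{i}$, for $i=0,\ldots,n$, with
$$
b_{i}+d(p_{i},z_{i})>b_{j}+d(p_{j},z_{i}),\qquad j\neq i.
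$$
Adding two of these inequalities, we get
\begin{equation}\label{I-cross}
d(p_{i},z_{i})+d(p_{j},z_{j})>d(p_{i},z_{j})+d(p_{j},z_{i}),\qquad j\neq i.
\end{equation}

First, we show that geodesics from $p_{i}$ to $z_{i}$ all pass near one point. Let $o$ minimize the function $F(z)=\max_{j}(b_{j}+d(p_{j},z))$ on $G$. Then
\begin{equation}\label{I-F}
F(z)\geq F(o)+d(o,z)-2r,\qquad z\in G.
\end{equation}
This is clear if $d(o,z)<r$. Otherwise, take $y$ on a geodesic from $o$ to $z$ with $d(o,y)=r$. Applying \eqref{I-hyp} to each sum $d(p_{j},y)+d(o,z)$ gives
$$
F(o)\leq F(y)\leq\max\{F(o)-r,\ F(z)-d(o,z)+r\}+2\delta.
$$
Since $r>2\delta$, the maximum is given by the second term, and \eqref{I-F} follows.

We have $F(z_{i})=b_{i}+d(p_{i},z_{i})$ and $F(o)\geq b_{i}+d(p_{i},o)$. So \eqref{I-F} yields
$$
d(p_{i},o)+d(o,z_{i})-d(p_{i},z_{i})\leq2r.
$$
On a geodesic from $p_{i}$ to $z_{i}$, take the point $y_{i}$ whose distance from $p_{i}$ is the integer part of $(d(p_{i},o)+d(p_{i},z_{i})-d(o,z_{i}))/2$. By \eqref{I-hyp},
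$$
d(o,y_{i})\leq\max\{d(o,p_{i})-d(p_{i},y_{i}),\ d(o,z_{i})-d(y_{i},z_{i})\}+2\delta\leq r+\tfrac{1}{2}+2\delta.
$$
As distances are integers, $d(o,y_{i})\leq2r$.

By the choice of $n$, there are $i\neq j$ such that $y_{i}=y_{j}=y$, and the elements $p_{i}^{-1}y$ and $p_{j}^{-1}y$ have the same cone type. This cone type contains both $y^{-1}z_{i}$ and $y^{-1}z_{j}$. Therefore,
$$
d(p_{i},z_{j})=d(p_{i},y)+d(y,z_{j}),\qquad d(p_{j},z_{i})=d(p_{j},y)+d(y,z_{i}),
$$
which contradicts \eqref{I-cross} and proves the claim.

The formula for $\ell(\Sigma)$ now follows from \eqref{E-ell} and Theorem~\ref{T-sum}. Finally, we apply \eqref{E-Karp} to the sum of the $\bm{A}_{i}$ with $\bm{x}=\bm{e}_{1}$. All values in that formula are integer powers of two. Hence $\ell(\Sigma)$ is the supremum of a set of fractions with denominators at most $n$, and, being finite, is one of them.
\end{proof}

\subsection{Optimal norms}

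Let $\mathbb{F}$ be a field with an absolute value. Let $\M$ be spanned by the functions $|\phi|$, where $\phi$ is a linear form on $\mathbb{F}^{n}$. The regular vectors are the norms that belong to $\M$.

An ordinary matrix $P$ defines an operator $(\bm{A}\bm{x})(z)=\bm{x}(Pz)$. Then $\bm{x}^{-}\bm{A}\bm{x}$ is the operator norm of $P$, and $\lambda(\bm{A})$ is its usual spectral radius. Problem \eqref{P-main} asks for a norm in which one matrix is as small as possible, while another does not increase lengths.

This semimodule has dimension at most $n$ with distortion $\kappa=n$, and with $\kappa=1$ if the absolute value is ultrametric. Indeed, given $c_{0}|\phi_{0}|,\ldots,c_{n}|\phi_{n}|$ with $c_{j}>0$, take a nontrivial relation $\sum_{j}\alpha_{j}\phi_{j}=0$. Inequality \eqref{I-dim} holds for an index $i$ that maximizes $|\alpha_{i}|/c_{i}$.

Over the real and complex numbers, Corollary~\ref{C-BW} is therefore the Berger--Wang theorem for finite families \cite{BW}, and Theorem~\ref{T-sum} is an inequality of Bochi's type \cite{Bochi}. Over an ultrametric field, where a finiteness property appears in \cite{Breuillard}, Theorem~\ref{T-main} solves the constrained problem.

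\subsection{Numerical example}

Take $\mathbb{F}=\mathbb{Q}$ with the $2$-adic absolute value, so that $|2|=1/2$. Let $\bm{A}$ and $\bm{B}$ be the operators of the matrices
$$
P=\frac{1}{4}\left(\begin{array}{rr}1&-1\\1&-1\end{array}\right),
\qquad
Q=\left(\begin{array}{rr}1&2\\0&1\end{array}\right).
$$
We minimize the norm of $P$ under the condition that the norm of $Q$ is at most one. Here $n=2$, and $\bm{g}$ and $\bm{C}$ are zero. The problem is feasible since $\lambda(\bm{B})=1$.

The set $\mathcal{W}_{2}$ consists of $\bm{A}$, $\bm{A}^{2}$, $\bm{A}\bm{B}$ and $\bm{B}\bm{A}$. We have $P^{2}=0$, while $PQ$ and $QP$ have the eigenvalues $0$ and $1/2$. Hence
$$
\theta=|1/2|=2.
$$

Taking $\bm{u}(z)=\max\{|z_{1}|,|z_{2}|\}$, we obtain the optimal norm
$$
\bm{x}(z)=\max\{\bm{u}(z),\ \bm{u}(Pz)/2,\ \bm{u}(Qz)\}=\max\{|z_{1}|,\ |z_{2}|,\ 2|z_{1}-z_{2}|\}.
$$
As a check, $\bm{x}(Pz)=4|z_{1}-z_{2}|\leq2\bm{x}(z)$. Also $\bm{x}(Qz)\leq\bm{x}(z)$, because $|z_{1}+z_{2}|\leq\max\{|z_{1}-z_{2}|,|z_{2}|/2\}$.

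The weighted norms $\max\{c_{1}|z_{1}|,c_{2}|z_{2}|\}$ are the regular vectors of a free semimodule. In each of them, the norm of $P$ is at least $|1/4|=4$. The optimum is thus reached only in the larger semimodule.

\begin{thebibliography}{99}

\bibitem{AGW} M.~Akian, S.~Gaubert and C.~Walsh, ``Discrete max-plus spectral theory,'' arXiv:math/0405225.

\bibitem{BBL} A.~Ya.~Belov, V.~V.~Borisenko and V.~N.~Latyshev, ``Monomial algebras,'' \emph{J. Math. Sci.} \textbf{87} (1997) 3463--3575.

\bibitem{BW} M.~A.~Berger and Y.~Wang, ``Bounded semigroups of matrices,'' \emph{Linear Algebra Appl.} \textbf{166} (1992) 21--27.

\bibitem{BKL} J.~Birman, K.~H.~Ko and S.~J.~Lee, ``A new approach to the word and conjugacy problems in the braid groups,'' \emph{Adv. Math.} \textbf{139} (1998) 322--353.

\bibitem{Bochi} J.~Bochi, ``Inequalities for numerical invariants of sets of matrices,'' \emph{Linear Algebra Appl.} \textbf{368} (2003) 71--81.

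\bibitem{BM} T.~Bousch and J.~Mairesse, ``Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture,'' \emph{J. Amer. Math. Soc.} \textbf{15} (2002) 77--111.

\bibitem{Breuillard} E.~Breuillard, ``On the joint spectral radius,'' arXiv:2103.09089.

\bibitem{BF} E.~Breuillard and K.~Fujiwara, ``On the joint spectral radius for isometries of non-positively curved spaces and uniform growth,'' arXiv:1804.00748.

\bibitem{BH} M.~R.~Bridson and A.~Haefliger, \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.

\bibitem{Butkovic} P.~Butkovi\v{c}, \emph{Max-linear Systems: Theory and Algorithms}. Springer, 2010.

\bibitem{Carre} B.~A.~Carr\'e, ``An algebra for network routing problems,'' \emph{J. Inst. Math. Appl.} \textbf{7} (1971) 273--294.

\bibitem{CG} R.~A.~Cuninghame-Green, \emph{Minimax Algebra}. Springer, 1979.

\bibitem{DP} P.~Dehornoy, F.~Digne, E.~Godelle, D.~Krammer and J.~Michel, \emph{Foundations of Garside Theory}. European Mathematical Society, 2015.

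\bibitem{Delzant} T.~Delzant, ``Sous-groupes distingu\'es et quotients des groupes hyperboliques,'' \emph{Duke Math. J.} \textbf{83} (1996) 661--682.

\bibitem{DSS} M.~Develin, F.~Santos and B.~Sturmfels, ``On the rank of a tropical matrix,'' in \emph{Combinatorial and Computational Geometry}, pp.~213--242. Cambridge University Press, 2005.

\bibitem{Gaubert} S.~Gaubert, ``Performance evaluation of (max,+) automata,'' \emph{IEEE Trans. Automat. Control} \textbf{40} (1995) 2014--2025.

\bibitem{Gromov} M.~Gromov, ``Hyperbolic groups,'' in \emph{Essays in Group Theory}, pp.~75--263. Springer, 1987.

\bibitem{GMW} N.~Guglielmi, O.~Mason and F.~Wirth, ``Barabanov norms, Lipschitz continuity and monotonicity for the max algebraic joint spectral radius,'' arXiv:1705.02008.

\bibitem{KTV} A.~Kalka, B.~Tsaban and G.~Vinokur, ``Complete simultaneous conjugacy invariants in Artin's braid groups,'' arXiv:1403.4622.

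\bibitem{Karp} R.~M.~Karp, ``A characterization of the minimum cycle mean in a digraph,'' \emph{Discrete Math.} \textbf{23} (1978) 309--311.

\bibitem{KM} V.~N.~Kolokoltsov and V.~P.~Maslov, \emph{Idempotent Analysis and Its Applications}. Kluwer, 1997.

\bibitem{K1} N.~Krivulin, ``A constrained tropical optimization problem: complete solution and application example,'' arXiv:1305.1454.

\bibitem{K2} N.~Krivulin, ``Extremal properties of tropical eigenvalues and solutions to tropical optimization problems,'' arXiv:1311.0442.

\bibitem{K3} N.~Krivulin, ``Direct solution to constrained tropical optimization problems with application to project scheduling,'' arXiv:1501.07591.

\bibitem{LL} E.-K.~Lee and S.~J.~Lee, ``Translation numbers in a Garside group are rational with uniformly bounded denominators,'' \emph{J. Pure Appl. Algebra} \textbf{211} (2007) 732--743.

\bibitem{LP} B.~Lins and A.~Peperko, ``The Berger--Wang formula for order-preserving homogeneous maps on cones,'' arXiv:2509.02787.

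\bibitem{OR} E.~Oreg\'on-Reyes, ``Properties of sets of isometries of Gromov hyperbolic spaces,'' arXiv:1606.01575.

\bibitem{Ufnarovskij} V.~A.~Ufnarovskij, ``An independence theorem and its consequences,'' \emph{Math. USSR-Sb.} \textbf{56} (1987) 121--129.

\end{thebibliography}

\end{document}
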